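\documentclass[12pt,letterpaper]{article}
\title{Differences in differences for groups that have not yet adopted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\begin{document}
\maketitle

\begin{abstract}
Estimators for staggered adoption recover average treatment effects for groups that have already adopted. Gardner (2022) leaves open whether any summary of those effects is informative about the groups that will adopt later. I answer this question for rollouts in which the order of adoption depends both on unobservables related to the treatment effects and on noise independent of them. The models covered include a two-way probit with unrestricted unit effects and proportional hazards with bounded frailty. First, I show that weighted averages are inadequate. For each $\kappa>0$, every linear estimator whose weights depend only on adoption dates fails to converge at rate $N^{-\kappa}$ in some such population. Second, I add a nonlinear third stage to two-stage differences in differences. Suppose that trends are parallel, second moments are bounded, and the largest group has population share $O(1/\log N)$. Then the average effect for any fixed range of future adopters, short of the very last, is estimated with error $O_p(N^{-1/2+\delta})$ for every $\delta>0$. The estimator uses no covariates and no knowledge of the noise distribution, the unobservables, or the baseline adoption hazard. The rate holds at each population and is not uniform over all of them. Given a norm bound, a confidence interval has uniform coverage and, at each population, length of the same order.
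\end{abstract}

\clearpage

\section{Introduction}

A policy that is being rolled out is usually evaluated in order to decide whether the rollout should continue. The recent literature on differences in differences has made such evaluations robust to treatment effects that vary across groups and over time \citep{callaway2021,gardner2022,borusyak2024}, and has shown how to make them efficient \citep{chen2025}. Its estimands, however, describe groups that have already adopted. The decision concerns groups that have not, and the two can be very different. In the energy-conservation programs studied by \citet{allcott2015}, for example, results from the first sites substantially overpredicted the effects at later ones. When \citet[Section 3.1]{gardner2022} discusses what his two-stage estimator should target, he notes that heterogeneity across groups leaves it unclear whether any summary measure can speak to future groups.

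In this paper, I answer that question for rollouts in which part of the order of adoption is due to chance. The leading case is a probit model for treatment status with unit and period effects. The unit effects can have any distribution and any relationship to the gains from treatment, the period effects are unknown, and the share of timing due to chance can be arbitrarily small. Proportional hazards with bounded unobserved frailty is a second case.

The answer has two parts. First, summaries of the usual kind have no guaranteed rate of convergence. Regression, stacked, aggregated and two-stage estimators are linear in outcomes, with weights determined by adoption dates. For every $\kappa>0$, any estimator of this form, even one with negative weights, fails to converge at rate $N^{-\kappa}$ in some population with only two types of unit.

Second, a nonlinear summary does almost as well, in terms of rates, as observing the future groups. I plot the cumulative two-stage estimates against the cumulative share of adopters and fit a penalized polynomial curve to both coordinates. Under parallel trends and moment bounds, and provided that no group has a population share of larger order than $1/\log N$, extending this curve estimates the effect for future adopters with error $O_p(N^{-1/2+\delta})$ for every $\delta>0$. One estimator achieves this in every population covered, without being told which model of adoption applies. The result is pointwise in the population, and it excludes the very last adopters. It cannot be improved to a regular root-$N$ estimator.

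There are several existing ways to extrapolate treatment effects. \citet{renson2023} transport difference-in-differences estimates to new populations using observed covariates. The literature on marginal treatment effects \citep{heckman2005}, from which I take the idea of indexing effects by a latent rank, allows selection on unobservables. It extrapolates by functional form \citep{brinch2017} or reports bounds \citep{mogstad2018}. \citet{arellano2017} use analyticity to obtain identification in a selection model. The closest idea is that of \citet{eckles2025}, who use noise in the running variable of a regression discontinuity design to learn about effects at and away from the cutoff. In their setting the running variable is observed and the noise distribution is known. Here the analog of the running variable is seen only through an unknown monotone transformation, and the noise distribution is unknown. Duration models typically recover such a transformation from covariates or repeated spells \citep{horowitz1996,abbring2003}. I assume neither, and the transformation need not be identified.

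This is the source of the mathematical difficulty. An analytic function observed with error $h$ can generally be extrapolated only with error equal to a fractional power of $h$ \citep{demanet2019,brown2024}. Entire functions can be extrapolated much more accurately \citep{batenkov2019}. All of these results take the argument of the function as known. In a rollout, the known argument is the adoption share, and as a function of that share the curve of effects can have singularities arbitrarily close to the real line. The main step in the paper, Lemma \ref{lem:key}, shows that these singularities cost nothing in the exponent. To my knowledge, neither this inequality nor a nearly parametric rate for future adopters under unknown selection has been established before.

Section \ref{sec:motivation} describes the setting and the problem with weighted averages. Section \ref{sec:approach} presents the three-stage approach, its use for inference, and a version that does without parallel trends. Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

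\section{Motivation}\label{sec:motivation}

\subsection{The estimand}

Outcomes $Y_{it}$ are observed for a random sample of units $i=1,\dots,N$ at times $t=0,\dots,T$. Unit $i$ adopts at date $A_i>0$, which is observed if $A_i\le T$, and its treatment status is $D_{it}=1(A_i\le t)$. A group is a set of units with the same adoption date. Dates can be recorded more finely than outcomes, as when court rulings are dated to the day and employment is measured annually.

For real $t$, let $p(t)=P(A_i\le t)$. Let $U_i$ be the unit's rank in the order of adoption, so that $U_i$ is uniform on $(0,1)$ and $A_i\le t$ exactly when $U_i\le p(t)$. Let $Y_{0it}$ be the untreated potential outcome, with $Y_{it}=Y_{0it}$ before adoption.

Following \citet{gardner2022}, I compare groups over a common treatment duration $\bar P$. Let $\beta_i$ be the average of $Y_{it}-Y_{0it}$ over the first $\bar P$ times at which $i$ is treated, whether these fall within the sample or after it. They fall within the sample if $A_i\le T^*=T-\bar P+1$. Define the \emph{cumulative effect curve}
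\[
 H(p)=E[\beta_i 1(U_i\le p)].
\]
Gardner's $\bar P$-period average is $H(p(T^*))/p(T^*)$. My estimand is the corresponding average for a range of future adopters,
\begin{equation}\label{eq:theta}
 \theta=E(\beta_i\mid q_0<U_i\le q_1)=\frac{H(q_1)-H(q_0)}{q_1-q_0},\qquad p(T)\le q_0<q_1<1 .
\end{equation}

\begin{assumption}[Parallel trends]\label{as:pt}
$Y_{0it}=\lambda_i+\gamma_t+\varepsilon_{it}$ with $E(\varepsilon_{it}\mid A_i)=0$. For a constant $K$, $E(\varepsilon_{it}^2\mid A_i)\le K^2$ and $E(\beta_i^2)\le K^2$.
\end{assumption}

\begin{assumption}[Staggered rollout]\label{as:roll}
For constants $0<a<b\le q_0<q_1<1$, we have $p(T^*)\ge b$ and $p(T)\le q_0$. The largest jump $\Delta_N$ of $p(\cdot)$ on $[0,T]$ tends to zero.
\end{assumption}

Serial correlation is unrestricted. As $N$ grows, I hold the joint distribution of $(U_i,\beta_i)$ fixed and call it the \emph{population}. The length of the panel, the rollout $p(\cdot)$, the period effects and the distribution of the errors may all change with $N$. The quantity $\Delta_N$ is the population share of the largest group that adopts during the sample. If adoption dates are continuously distributed and recorded exactly, then $\Delta_N=0$ and nothing needs to change with $N$.

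\subsection{Adoption with noise}

These assumptions do not restrict $H$ beyond $p(T)$, so something must link later adopters to earlier ones. The link I use is that chance causes some units of each kind to adopt early. Let $U_i$ be the quantile rank of a latent index $V_i$, and consider two models.
\begin{enumerate}
\item[(a)] \emph{Additive noise.} $V_i=\alpha_i+\eta_i$, where $\eta_i$ is independent of $(\alpha_i,\beta_i)$. The noise has a positive continuous density, and $|E\exp(\mathrm{i}u\eta_i)|\le C\exp(-c|u|^{\nu})$ for some $C,c>0$ and $\nu>1$.
\item[(b)] \emph{Proportional hazards.} $V_i=\eta_i/\xi_i$, where $\xi_i$ is positive and bounded, and $\eta_i$ is standard exponential and independent of $(\xi_i,\beta_i)$.
\end{enumerate}
With standard normal noise, (a) is the two-way probit
\[
 P(D_{it}=1\mid\alpha_i,\beta_i)=\Phi(c_t-\alpha_i).
\]
In (b), $P(D_{it}=0\mid\xi_i,\beta_i)=\exp(-\xi_ic_t)$. In both, the period effects $c_t$ are nondecreasing and otherwise arbitrary, and $\alpha_i$ or $\xi_i$ may depend on $\beta_i$ in any way. Because $\alpha_i$ can have any distribution, the noise in (a) can be arbitrarily small relative to selection.

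The independence of $\eta_i$ and $\beta_i$ is a substantive restriction. It allows each unit its own dynamic response, but says that a chance delay in adoption would not change that response. It therefore excludes direct effects of the calendar date of adoption.

The two models have one property in common, and it is the only one I use. Recall that an entire function $f$ has finite order if $|f(s)|\le C\exp(|s|^\varrho)$ on the complex plane for some $C$ and $\varrho$. Say that $H$ has an \emph{entire parametrization} on $[u_0,u_1]$ if there are entire functions $L$ and $B$ of finite order, real on the real line, such that
\begin{equation}\label{eq:param}
 L(0)=u_0,\quad L(1)=u_1,\qquad L'(s)>0\ \text{ and }\ H(L(s))=B(s)\ \text{ for } s\in[0,1].
\end{equation}

\begin{assumption}\label{as:entire}
$H$ has an entire parametrization on $[a,q_1]$.
\end{assumption}

\begin{proposition}\label{prop:models}
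In models (a) and (b), if $E|\beta_i|<\infty$, then $H$ has an entire parametrization on every interval $[u_0,u_1]\subset(0,1)$.
\end{proposition}

Here $s$ is the rescaled index, $L$ is its distribution function, and $B$ accumulates the effects along it. The parametrization need not be identified. With constant effects, for instance, $B$ is proportional to $L$ and every $L$ describes the same curve.\footnote{Proposition \ref{prop:models} does not cover logistic noise or gamma frailty, for which the natural $L$ and $B$ are not entire.}

\subsection{The problem with weighted averages}\label{sec:linear}

Call an estimator \emph{linear} if it equals $\sum_{i,t}w_{it}Y_{it}$ for weights that are functions of the observed adoption dates. This class contains difference-in-differences regression, the stacked and two-stage estimators, and every reweighting of their group-specific versions that is based on the design. The weights may be negative and need not sum to one.

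A simple case of model (b) shows the difficulty. A share $\tau$ of units have $\xi_i=1$ and mean effect zero. The rest have $\xi_i=1/\Gamma$ and mean effect one, where $\Gamma\ge2$ is an integer. Each $\beta_i$ equals its mean plus an independent standard normal error, and $Y_{it}=\beta_iD_{it}$. Assumptions \ref{as:pt} and \ref{as:entire} hold, and the cumulative effect curve is
\begin{equation}\label{eq:two}
 H_\tau(p)=(1-\tau)(1-y),\quad\text{where $y\in(0,1]$ solves}\quad \tau y^\Gamma+(1-\tau)y=1-p .
\end{equation}

\begin{theorem}\label{thm:linear}
Fix $\kappa>0$ and any sequence of rollouts with $p(T)\le q_0<q_1<1$. There is a $\Gamma$ with the following property. For every sequence of linear estimators $\tilde\theta$, there is a $\tau\in(0,1)$ such that $\tilde\theta-\theta$ is not $O_p(N^{-\kappa})$ in the two-type population $(\tau,\Gamma)$.
\end{theorem}

The population in the theorem is fixed, so the failure does not come from letting selection grow stronger with the sample size. When $\Gamma$ is large, $H_\tau$ bends sharply near $p=\tau$. The early effects contain information about where the bend is, but the adoption dates contain none. Weights chosen from the dates must therefore work for every location of the bend at once, and they cannot do so at a given polynomial rate.\footnote{Linear estimators are nearly minimax for linear functionals over convex classes \citep{donoho1994}, but need not be over nonconvex ones \citep{cai2004}. Here the unknown $L$ enters $H=B\circ L^{-1}$ nonlinearly.}

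\section{A three-stage approach}\label{sec:approach}

This reasoning suggests letting the estimated effects choose the parametrization. Fix a range $[u_0,u_1]$, which for now is $[a,q_1]$. For a pair $c=(L,B)$ of real power series $L(s)=\sum_jl_js^j$ and $B(s)=\sum_jb_js^j$, define
\[
 \|c\|^2=\sum_{j\ge0}(l_j^2+b_j^2)\,[\log(j+3)]^j .
\]
Call $c$ \emph{admissible} if $\|c\|<\infty$ and $L$ is nondecreasing on $[0,1]$ with $L(0)=u_0$ and $L(1)=u_1$. Such an $L$ is analytic and nonconstant, hence strictly increasing, so $c$ defines a function $H_c=B\circ L^{-1}$ on $[u_0,u_1]$. Every entire parametrization is admissible, because the coefficients of a function of finite order are eventually bounded by $j^{-j/\varrho}$ for some $\varrho$.

Let $h_N=(\log N)/\sqrt N$. Say that $c$ \emph{fits} a set of points if, for each point $(x,y)$ in the set with $u_0+h_N\le x\le u_1-h_N$, some $s\in[0,1]$ has $|L(s)-x|\le h_N$ and $|B(s)-y|\le h_N$. The procedure is as follows.
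\begin{enumerate}
\item Regress $Y_{it}$ on unit and time effects in the untreated observations, obtaining $\hat\lambda_i$ and $\hat\gamma_t$.
\item For each unit with $A_i\le T^*$, let $\hat\beta_i$ be the average of $Y_{it}-\hat\lambda_i-\hat\gamma_t$ over its first $\bar P$ treated times. For $0\le t\le T^*$, form
\[
 \hat p(t)=\frac1N\sum_i1(A_i\le t),\qquad \hat H(t)=\frac1N\sum_{i:A_i\le t}\hat\beta_i .
\]
\item Among admissible pairs of polynomials of degree at most $\lceil\log N\rceil$ that fit the points $(\hat p(t),\hat H(t))$, choose one, $\hat c$, of smallest norm. Let $\hat\theta$ be \eqref{eq:theta} evaluated at $H_{\hat c}$.\footnote{There are finitely many distinct points, and the feasible set is closed, so the minimum is attained if any pair fits. If none fits, or if no unit is untreated at $T$, set $\hat\theta=0$. The results hold for every choice of minimizer.}
\end{enumerate}
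The first two stages are Gardner's. The third uses neither the noise distribution nor a bound on the strength of selection.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:pt}--\ref{as:entire}, for every $\delta>0$ and every $\rho>1$,
\begin{equation}\label{eq:rate}
 \sup_{a\le p\le q_1}|H_{\hat c}(p)-H(p)|=O_p\big(N^{-1/2+\delta}+\rho^{-1/\Delta_N}\big),
\end{equation}
where the second term is zero if $\Delta_N=0$. In particular, if $\Delta_N=O(1/\log N)$, then
\[
 \hat\theta-\theta=O_p(N^{-1/2+\delta})\quad\text{for every }\delta>0 .
\]
\end{theorem}

The exponent does not depend on how early in the rollout the evaluation takes place, how distant the future adopters are, or how strong selection is, although the constants do. The theorem applies in particular to every population in Theorem \ref{thm:linear}. The second term in \eqref{eq:rate} is the cost of having finitely many groups. When groups are of similar size, it vanishes faster than any exponential in their number.

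The theorem rests on a deterministic inequality.

\begin{lemma}\label{lem:key}
Let $H$ be real analytic on a neighborhood of $[u_0,u_1]$, and let $M,\sigma>0$. There is a constant $C>1$, depending only on $M$ and $\sigma$, with the following property. For each $\rho>1$ there is a $k_0$, which may depend on $H$, $M$, $\sigma$ and $\rho$, such that
\begin{equation}\label{eq:key}
 \sup_{[u_0,u_1]}|H_c-H|\le C^k\max_{j\le k}|H_c(p_j)-H(p_j)|+\rho^{-k}
\end{equation}
for all $k\ge k_0$, all admissible $c$ with $\|c\|\le M$, and all points $p_1<\dots<p_k$ of $[u_0,u_1]$ that are at least $\sigma/k$ apart.
\end{lemma}

What matters is that $\rho$ can be made arbitrarily large without changing $C$. Taking $k$ to be a small multiple of $\log N$ then amplifies the sampling error by only $N^\delta$, while the remainder is negligible.

For a fixed, known $L$, the inequality would be the classical error bound for polynomial interpolation of an entire function. With $L$ unknown, the error $B-H\circ L$ can inherit branch points from $H$, and the fitted $L$ need not approach the true one. The proof instead uses the fact that, along a subsequence, the fitted pairs approach \emph{some} entire representation of the true curve. In that coordinate the error is single valued on an arbitrarily large disc, apart from finitely many holes that can be made arbitrarily small. Such holes turn out not to affect the exponent.

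\subsection{Inference}

No estimator is uniformly consistent over all populations that satisfy Assumption \ref{as:entire}. To see this, take $\tau\in(q_0,q_1)$ in \eqref{eq:two} and let $\Gamma\to\infty$ with $N$ fixed. With probability approaching one, no slow unit adopts during the sample, although slow units make up a nonvanishing share of the target range. Changing the sign of their effects would go undetected. An informative interval with uniform coverage therefore requires some further restriction.

A bound $M$ on the norm is enough. Let $\mathcal C_M$ be the smallest closed interval that contains the value of \eqref{eq:theta} at $H_c$ for every admissible $c$, polynomial or not, that fits the data and has $\|c\|\le M$.

\begin{theorem}\label{thm:ci}
Suppose that Assumption \ref{as:pt} holds and $p(T)\le q_0$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $K$ and $q_0$, such that $P(\theta\notin\mathcal C_M)\le C/\log N$ for all $N\ge2$ and all populations in which $H=H_c$ on $[a,q_1]$ for some admissible $c$ with $\|c\|\le M$.
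\item[(ii)] Under Assumptions \ref{as:roll} and \ref{as:entire}, the length of $\mathcal C_M$ has the order in \eqref{eq:rate}, for every $\delta>0$ and $\rho>1$.
\end{enumerate}
\end{theorem}

The fast rate is therefore not an artifact of shrinking toward a favored curve, since every curve of bounded norm that fits the data gives nearly the same answer. I have not shown that the rate in (ii) is uniform over populations with norm at most $M$.

Some loss relative to the parametric rate is unavoidable, even when the probit model and the distribution of its unit effects are known.

\begin{proposition}\label{prop:bound}
Fix a rollout with $p(T)\le q_0$. In the two-way probit with standard normal unit effects, there is a population at which the Cram\'er--Rao bounds for $\theta$ in smooth one-dimensional submodels are unbounded. Hence no regular root-$N$ consistent estimator of $\theta$ exists at that population.
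\end{proposition}

\subsection{Event studies without parallel trends}

The third stage can also be run backward, from later adopters to earlier ones. Untreated outcomes at time $t_2$ are observed for all units that adopt after $t_2$, and their subsequent adoption dates put these units in order. Extending the resulting curve gives the missing counterfactual for units that adopted earlier. Other alternatives to parallel trends learn about unobserved confounders from outcome histories \citep{ishimaru2026,zhang2026}. This one uses outcomes at a single time.

Fix dates $t_1<t_2<T$, with $t_2$ an integer, and consider
\[
 \theta^{ES}=E(Y_{it_2}-Y_{0it_2}\mid t_1<A_i\le t_2).
\]
Let $G(p)=E[Y_{0it_2}1(U_i>p)]$. Apply the third stage, on a range $[u_0,u_1]$, to the points
\[
 \Big(\hat p(t),\ \frac1N\sum_iY_{it_2}1(A_i>t)\Big),\qquad t_2\le t\le T,
\]
and call the fitted function $\hat G$. Set
\[
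 \hat\theta^{ES}=\frac{N^{-1}\sum_iY_{it_2}1(t_1<A_i\le t_2)-[\hat G(\hat p(t_1))-\hat G(\hat p(t_2))]}{\hat p(t_2)-\hat p(t_1)},
\]
or zero if this is undefined.

\begin{theorem}\label{thm:es}
Suppose that $p(t_1)$, $p(t_2)$ and the distribution of $(U_i,Y_{0it_2})$ do not vary with $N$, and that $0<u_0<p(t_1)<p(t_2)<u_1\le p(T)$. Suppose also that $\Delta_N\to0$, that $Y_{it_2}$ and $Y_{0it_2}$ have bounded second moments, and that $G$ has an entire parametrization on $[u_0,u_1]$. Then, whether or not trends are parallel, $\hat\theta^{ES}-\theta^{ES}$ has the order in \eqref{eq:rate} for every $\delta>0$ and $\rho>1$.
\end{theorem}

By Proposition \ref{prop:models}, the condition on $G$ holds for $u_1<1$ in models (a) and (b), with $Y_{0it_2}$ in place of $\beta_i$.

\section{Conclusion}\label{sec:conclusion}

When the order of adoption contains independent noise of the kinds considered here, the effects for early groups are informative about future groups, even under selection on gains. Design-based weighted averages cannot extract this information at any guaranteed polynomial rate. Fitting a curve to the two-stage estimates extracts it at nearly the parametric rate, as long as there are on the order of $\log N$ groups of similar size.

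These are asymptotic results. The threshold $k_0$ in Lemma \ref{lem:key} comes from a compactness argument and is not explicit, the third stage is a nonconvex problem, and I offer no evidence on performance in samples as small as the fifty states. The smoothness of the noise and the exclusion of calendar effects on the response are both substantive assumptions. Whether the rate is uniform under a norm bound remains open.

\section*{Appendix: Proofs}

\subsection*{The adoption models (Proposition \ref{prop:models})}

Let $L(s)=P(V_i\le s)$ and $B(s)=E[\beta_i1(V_i\le s)]$. In (a), Fourier inversion extends the density $f$ of $\eta_i$ to an entire function with $|f(x+\mathrm{i}y)|\le C'\exp(C'|y|^{\nu/(\nu-1)})$. The distribution function $F$ of $\eta_i$ therefore extends to an entire function with
\[
 |F(x+\mathrm{i}y)|\le1+C'|y|\exp(C'|y|^{\nu/(\nu-1)}).
\]
This bound does not involve $x$. So $L(s)=E[F(s-\alpha_i)]$ and $B(s)=E[\beta_iF(s-\alpha_i)]$ are entire and of finite order for any distribution of $\alpha_i$, and $L'(s)=E[f(s-\alpha_i)]>0$ for real $s$.

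In (b), $L(s)=E[1-e^{-\xi_is}]$ and $B(s)=E[\beta_i(1-e^{-\xi_is})]$ for $s\ge0$. These expressions are entire and of finite order because $\xi_i$ is bounded, and $L'>0$.

In both cases $U_i=L(V_i)$, so $H(L(s))=B(s)$. An affine change of variable that takes $[0,1]$ to $[L^{-1}(u_0),L^{-1}(u_1)]$ gives \eqref{eq:param}. \qed

\subsection*{The interpolation inequality (Lemma \ref{lem:key})}

If $\|c\|\le M$, the $j$th coefficients of $L$ and $B$ are at most $M[\log(j+3)]^{-j/2}$ in absolute value. These functions are therefore entire and uniformly bounded on every disc, and $L'\le C_1$ on $[0,1]$ for a constant $C_1=C_1(M)$. Put $g=\min\{1,\sigma/C_1\}$ and $C=4e/g$.

Suppose that the claim fails for some $\rho$. Then there are $k_n\to\infty$, pairs $c_n=(L_n,B_n)$ and sets of $k_n$ points for which \eqref{eq:key} is false. I suppress $n$ in $k$ and in the points. Define
\[
 E_n=B_n-H\circ L_n,\qquad s_j=L_n^{-1}(p_j),\qquad e_n=\max_j|E_n(s_j)| .
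\]
The nodes $s_j$ lie in $[0,1]$ and are at least $g/k$ apart, and
\begin{equation}\label{eq:contra}
 \sup_{[0,1]}|E_n|>C^ke_n+\rho^{-k}.
\end{equation}

{\em Step 1: a limiting parametrization.} The left side of \eqref{eq:contra} is bounded, so $e_n\to0$. By Montel's theorem, along a subsequence $(L_n,B_n)\to(L,B)$ uniformly on compact sets. The limits are entire. The function $L$ maps $[0,1]$ onto $[u_0,u_1]$, so it is not constant.

I claim that $E=B-H\circ L$ vanishes on $[0,1]$. Otherwise, being analytic near $[0,1]$, it has a finite number $J_0$ of zeros there. Since $E_n\to E$ uniformly and $e_n\to0$, for any $\epsilon>0$ all $k$ nodes eventually lie within $\epsilon$ of those zeros. That set has room for at most $J_0(1+2\epsilon k/g)$ nodes, which is less than $k$ for small $\epsilon$ and large $k$. This proves the claim.

Extend $H$ holomorphically to a complex neighborhood $\mathcal V$ of $[u_0,u_1]$. Write $S_d$ for the open $d$-neighborhood of $[0,1]$ in the plane. Choose $d\in(0,1/3)$ so that $L$ maps the closure of $S_{3d}$ into $\mathcal V$, and so that all zeros of $L'$ in that closure lie on $[0,1]$. By the identity theorem,
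\begin{equation}\label{eq:identity}
 B=H\circ L\quad\text{on }S_{3d}.
\end{equation}
For large $n$, $E_n$ is holomorphic on $S_{3d}$, and it tends to zero uniformly there.

{\em Step 2: the domain.} Choose $R\ge4\rho+1$ so that $L'$ has no zero on $|s|=R$. Let $z_1,\dots,z_J$ be the distinct zeros of $L'$ in $|s|<R$ that are not on $[0,1]$. Put $Q(s)=\prod_l(s-z_l)$, with $Q=1$ if $J=0$, and let $\mu=\min_{[0,1]}|Q|>0$. Choose $\vartheta>0$ with
\[
 \Big(\max_{|s|\le R}|Q(s)|/\mu\Big)^{\vartheta}\le2 .
\]
Then choose $r\in(0,d)$ so small that the closed discs $|s-z_l|\le r$ are disjoint and inside $|s|<R$, and so that on their boundaries
\begin{equation}\label{eq:holes}
 (|Q(s)|/\mu)^{\vartheta/2}\le d/(2\rho).
\end{equation}
Let $\Omega$ be the disc $|s|<R$ with these closed discs removed. None of these choices depends on $n$.

{\em Step 3: continuation of the error.} The compact set $\bar\Omega\setminus S_d$ contains no zero of $L'$. Let $\mathcal K$ be a compact neighborhood of it with the same property. By Taylor's theorem there are $c_1>0$ and $d'\in(0,d)$ such that
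\[
 |L(\zeta)-L(s)|\ge c_1|\zeta-s|\quad\text{whenever }s\in\mathcal K,\ |\zeta-s|\le d' .
\]
For large $n$, $|L_n-L|<c_1d'$ on $\mathcal K$. By Rouch\'e's theorem, the equation $L(\zeta)=L_n(s)$ then has exactly one root $\zeta=\psi_n(s)$ in $|\zeta-s|<d'$, and the root is simple. It is holomorphic in the interior of $\mathcal K$, and $|\psi_n(s)-s|\le|L_n(s)-L(s)|/c_1\to0$ uniformly. Hence $B_n-B\circ\psi_n$ is holomorphic in the interior of $\mathcal K$ and tends to zero uniformly.

If $s$ also lies in $S_{2d}$, then $\psi_n(s)\in S_{3d}$, and \eqref{eq:identity} gives
\[
 B(\psi_n(s))=H(L(\psi_n(s)))=H(L_n(s)).
\]
So $B_n-B\circ\psi_n=E_n$ on the overlap. Together, $E_n$ on $S_{2d}$ and $B_n-B\circ\psi_n$ on the interior of $\mathcal K$ define one holomorphic function on a neighborhood of $\bar\Omega$, which I still call $E_n$. For large $n$, $|E_n|\le1$ on $\bar\Omega$.

{\em Step 4: interpolation.} Let $W(s)=\prod_j(s-s_j)$, let $\ell_j$ be the Lagrange basis polynomials for the nodes, and let $m=\lfloor\vartheta k\rfloor$. For $x\in[0,1]$ other than a node, the residue theorem gives a weighted form of Hermite's formula:
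\[
 E_n(x)=\sum_jE_n(s_j)\,\ell_j(x)\Big(\frac{Q(s_j)}{Q(x)}\Big)^m
 +\frac1{2\pi\mathrm{i}}\oint_{\partial\Omega}E_n(\zeta)\Big(\frac{Q(\zeta)}{Q(x)}\Big)^m\frac{W(x)}{W(\zeta)}\frac{d\zeta}{\zeta-x}.
\]
By the choice of $\vartheta$, each $m$th power has modulus at most $2^k$. The spacing of the nodes gives
\[
 \sum_j|\ell_j(x)|\le\sum_{j=1}^k\frac{(k/g)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2k/g)^{k-1}}{(k-1)!}\le(2e/g)^k ,
\]
so the sum in the formula has modulus at most $C^ke_n$.

In the integral, $|W(x)|\le1$. On the outer circle $|W(\zeta)|\ge(4\rho)^k$, so that circle contributes at most $2(2\rho)^{-k}$. On each small circle, $|W(\zeta)|\ge d^k$ and $|\zeta-x|\ge d>r$. Since $m\ge\vartheta k/2$ for large $k$, \eqref{eq:holes} bounds the $m$th power there by $(d/(2\rho))^k$. Each small circle therefore contributes at most $(2\rho)^{-k}$. Altogether,
\[
 \sup_{[0,1]}|E_n|\le C^ke_n+(J+2)(2\rho)^{-k},
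\]
which contradicts \eqref{eq:contra} for large $k$. \qed

\subsection*{The first two stages}

\begin{lemma}\label{lem:stage}
Under Assumption \ref{as:pt}, if $p(T)\le q_0<1$, there is a constant $C=C(K,q_0)$ such that for all $h\in(0,1]$,
\[
 P\Big(\sup_{0\le t\le T^*}\max\{|\hat p(t)-p(t)|,\,|\hat H(t)-H(p(t))|\}>h\Big)\le\frac{C}{h\sqrt N}.
\]
Samples with no untreated unit at $T$ are counted in the event on the left.
\end{lemma}

{\em Proof.} The argument uses the recursive structure of the first stage \citep[cf.][]{arkhangelsky2024}. Let $\mathcal U_t=\{i:A_i>t\}$ have $n_t$ elements, and let $\langle\cdot\rangle_t$ denote an average over $\mathcal U_t$. By Chebyshev's inequality, $n_T\ge(1-q_0)N/2$ except with probability at most $4/[(1-q_0)N]$. Condition on adoption dates for which this holds.

Write $v_i=\hat\lambda_i-\lambda_i$ and $d_t=\hat\gamma_t-\gamma_t$, normalized so that $\langle v\rangle_0=0$. Let $\bar\varepsilon_{it}$ and $\bar d_t$ be averages over times $0,\dots,t$. The first-stage residuals $\varepsilon_{is}-v_i-d_s$ sum to zero within each unit and within each time. Every untreated observation at a time $s\ge t$ belongs to a unit in $\mathcal U_t$. It follows that the residuals sum to zero over $\mathcal U_t\times\{0,\dots,t-1\}$ and over $\mathcal U_t\times\{0,\dots,t\}$. Thus, for $s<T$,
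\[
 \langle\bar\varepsilon_s\rangle_s=\langle v\rangle_s+\bar d_s,\qquad \langle\bar\varepsilon_s\rangle_{s+1}=\langle v\rangle_{s+1}+\bar d_s .
\]
Subtracting, summing over $s<t$, and using $d_t=\langle\varepsilon_t\rangle_t-\langle v\rangle_t$ gives
\[
 d_t=\langle\varepsilon_t\rangle_t-\sum_{s<t}\big(\langle\bar\varepsilon_s\rangle_{s+1}-\langle\bar\varepsilon_s\rangle_s\big).
\]
As $s$ increases, $1(i\in\mathcal U_s)/n_s$ rises to at most $1/n_T$ and then possibly drops to zero. Its total variation is at most $2/n_T$. The coefficients on unit $i$'s errors in $d_t$ therefore have absolute sum at most $3/n_T$. By independence across units, $d_t$ has conditional root mean square at most $3K\sqrt N/n_T$.

Now $\hat\beta_i-\beta_i$ is the post-treatment minus pre-treatment average of $\varepsilon_{it}$, less the same contrast in $d_t$. The first contrasts are conditionally independent, with mean zero and root mean square at most $2K$. By Doob's inequality, the largest absolute partial sum in order of adoption, divided by $N$, has conditional mean at most $4K/\sqrt N$. The partial sums of the second contrasts are bounded by the sum of their absolute values. Divided by $N$, this has conditional mean at most $6K\sqrt N/n_T$.

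Finally, symmetrization and Doob's inequality give the unconditional bound
\begin{equation}\label{eq:emp}
 E\sup_p\Big|\frac1N\sum_iX_i1(U_i\le p)-E[X_i1(U_i\le p)]\Big|\le4\sqrt{E(X_i^2)/N}
\end{equation}
for any i.i.d.\ pairs $(U_i,X_i)$. Apply this with $X_i=\beta_i$ and $X_i=1$, and combine the bounds by Markov's inequality. \qed

\subsection*{The third stage (Theorems \ref{thm:main}, \ref{thm:ci} and \ref{thm:es})}

Let $\mathcal E_N$ be the event that the supremum in Lemma \ref{lem:stage} is at most $h_N/2$. Its complement has probability at most $2C/\log N$.

{\em Coverage.} On $\mathcal E_N$, every date with $a+h_N\le\hat p(t)\le q_1-h_N$ has $p(t)\in[a,q_1]$. Any admissible $c_0$ with $H_{c_0}=H$ therefore fits the data, even at tolerance $h_N/2$. This proves Theorem \ref{thm:ci}(i).

{\em The selected norm is bounded.} Let $c_0$ be the parametrization in Assumption \ref{as:entire}. Truncate both series at degree $\lceil\log N\rceil$, and adjust the linear coefficient of $L$ to restore $L(1)=q_1$. The resulting pairs converge to $c_0$ in norm. Since $L'>0$ on $[0,1]$, they are admissible for large $N$. On $[0,1]$ they differ from $c_0$ by at most
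\[
 2\|c_0\|\sum_{j>\log N}[\log(j+3)]^{-j/2}=o(1/N).
\]
For large $N$ they therefore fit the data on $\mathcal E_N$, and $\|\hat c\|\le\|c_0\|+1$.

{\em Every fitting curve of bounded norm is accurate.} Fix $M$, $\delta$ and $\rho$. Put $\sigma=(b-a)/4$, let $C$ now be the constant in Lemma \ref{lem:key}, and set
\[
 k=\Big\lfloor\min\Big\{\frac{\delta\log N}{2\log C},\ \frac{\sigma}{2\Delta_N}\Big\}\Big\rfloor .
\]
Then $k\to\infty$, and $\Delta_N+4h_N\le\sigma/k$ for large $N$. For $j=1,\dots,k$, let $x_j=a+2\sigma j/k$. The first date at which $p(\cdot)$ reaches $x_j$ is at most $T^*$, and its share lies in $[x_j,x_j+\Delta_N]$. On $\mathcal E_N$, the estimated share at that date lies in $[a+h_N,q_1-h_N]$.

Let $c$ be any admissible pair that fits the data and has $\|c\|\le M$. By \eqref{eq:param}, $H$ is real analytic near $[a,q_1]$, in the sense that its restriction extends analytically. Let $\Lambda$ be its Lipschitz constant on that interval. On $\mathcal E_N$, the definition of fit supplies points $p_j\in[x_j-2h_N,\,x_j+\Delta_N+2h_N]$ with
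\[
 |H_c(p_j)-H(p_j)|\le2(1+\Lambda)h_N .
\]
These points are at least $\sigma/k$ apart. By Lemma \ref{lem:key}, for any fixed $\rho_1>1$ and all large $N$,
\[
 \sup_{[a,q_1]}|H_c-H|\le2(1+\Lambda)N^{\delta/2}h_N+\rho_1^{-k}
\]
simultaneously for all such $c$. Choose $\rho_1$ with $\log\rho_1\ge\max\{4(\log C)/\delta,\ 4(\log\rho)/\sigma\}$. Then $\rho_1^{-k}\le N^{-1}+\rho^{-1/\Delta_N}$ for large $N$. This proves Theorem \ref{thm:ci}(ii) and, with $M=\|c_0\|+1$, equation \eqref{eq:rate}. If $\Delta_N=O(1/\log N)$, a large enough $\rho$ makes $\rho^{-1/\Delta_N}\le1/N$, which completes the proof of Theorem \ref{thm:main}.

{\em Event studies.} If $A_i>t\ge t_2$, then $Y_{it_2}=Y_{0it_2}$. By \eqref{eq:emp}, with probability approaching one, the points in Theorem \ref{thm:es} are all within $h_N/2$ of $(p(t),G(p(t)))$. Repeat the last two steps with $G$ in place of $H$, the range $[u_0,u_1]$ in place of $[a,q_1]$, and the window $[p(t_2),u_1]$ in place of $[a,b]$. They show that $\sup|\hat G-G|$ has the order in \eqref{eq:rate}. The sample means in $\hat\theta^{ES}$ have errors $O_p(N^{-1/2})$, $G$ is Lipschitz on $[u_0,u_1]$, and
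\[
 G(p(t_1))-G(p(t_2))=E[Y_{0it_2}1(t_1<A_i\le t_2)].
\]
Theorem \ref{thm:es} follows. \qed

\subsection*{Linear estimators (Theorem \ref{thm:linear})}

I use two classical results.
\begin{itemize}
\item The two-constants theorem \citep{ransford1995}. Let $f$ be holomorphic near a closed half-disc, with $|f|\le M_1$ throughout and $|f|\le M_0\le M_1$ on a boundary set whose harmonic measure at $z$ is $\omega$. Then $|f(z)|\le M_0^{\omega}M_1^{1-\omega}$.
\item A consequence of Koebe's growth theorem \citep{duren1983}. If $f$ is holomorphic and injective on $|z-z_0|<r$, then $|f(z_0-r/2)-f(z_0)|\le9\,|f(z_0+r/2)-f(z_0)|$.
\end{itemize}
It suffices to treat $\kappa<1/2$. Write $\theta(\tau)$ for the estimand in population $(\tau,\Gamma)$.

{\em Step 1: the observed part of the curve is analytic in $\tau$.} With $x=y^\Gamma$ and $\epsilon=1/\Gamma$, the equation in \eqref{eq:two} reads $\tau x+(1-\tau)x^\epsilon=1-p$. At $\tau=q_1$, $\epsilon=0$ and $p\in[0,q_0]$, it has the simple root $x=1-p/q_1$, which is bounded away from zero. Apply the holomorphic implicit function theorem and the compactness of $[0,q_0]$. There are $r_0<\min\{q_1,1-q_1\}$, $\Gamma_0$ and $C_0$ such that, for all $\Gamma\ge\Gamma_0$ and $p\in[0,q_0]$, both $H_\tau(p)$ and $\partial H_\tau(p)/\partial p$ are holomorphic in $\tau$ and bounded by $C_0$ near the closed disc $\mathcal D=\{|\tau-q_1|\le r_0\}$. Let $I$ be the real diameter of $\mathcal D$.

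{\em Step 2: a fast estimator gives analytic approximations to $\theta(\tau)$.} Fix $\Gamma\ge\Gamma_0$, and suppose that a sequence of linear estimators has error $O_p(N^{-\kappa})$ at every $\tau\in I$. In these populations $\tilde\theta=\sum_{i:A_i\le T}w_i\beta_i$, with weights determined by the observed dates. The distribution of the dates does not depend on $\tau$. The conditional mean of $\tilde\theta$ given the dates is
\[
 R_N(\tau)=\sum_{i:A_i\le T}w_iE_\tau(\beta_i\mid A_i).
\]
Each $E_\tau(\beta_i\mid A_i)$ is the average of $\partial H_\tau/\partial p$ over a possibly degenerate subinterval of $[0,q_0]$ that does not depend on $\tau$. So $R_N$ is holomorphic near $\mathcal D$ and bounded there by $C_0\sqrt N\|w\|_2$.

Given the dates and types, $\tilde\theta$ is normal with standard deviation $\|w\|_2$. The assumed rate therefore forces $\|w\|_2=O_p(N^{-\kappa})$. Given the dates alone, the variance of $\tilde\theta$ is at most $\tfrac54\|w\|_2^2$. Hence $R_N(\tau)-\theta(\tau)=O_p(N^{-\kappa})$ for each $\tau\in I$. By Fubini's theorem and dominated convergence, the expected length of
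\[
 \{\tau\in I:|R_N(\tau)-\theta(\tau)|>N^{-\kappa/2}\}
\]
tends to zero. For each large $N$ we can thus fix a realization of the dates so that $\|w\|_2\le1$ and these lengths tend to zero. From now on $R_N$ is nonrandom.

{\em Step 3: $\theta(\tau)$ is analytic on a disc that does not depend on $\Gamma$.} Let $f_N=R_{2N}-R_N$. For large $N$, $|f_N|\le N$ on $\mathcal D$, and $|f_N|\le2N^{-\kappa/2}$ on $I$ outside a set of vanishing length. For nonreal $z$ inside $\mathcal D$, let $\omega(z)$ be the harmonic measure of the semicircle in the half-disc containing $z$. Choose $r_1<r_0/2$, depending only on $\kappa$ and $r_0$, so that $\omega(z)\le\kappa/8$ when $|z-q_1|\le2r_1$.

The functions $\phi_N=\log|f_N|/\log N$ are subharmonic and at most one. Harmonic measure is absolutely continuous with respect to length on $I$. For each nonreal $z$ with $|z-q_1|\le2r_1$, the two-constants theorem therefore gives
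\[
 \limsup_N\phi_N(z)\le\omega(z)-\tfrac\kappa2\,[1-\omega(z)]\le-\kappa/4 .
\]
By dominated convergence, the integral of $\max\{\phi_N+\kappa/4,0\}$ over this disc tends to zero. The sub-mean-value inequality then gives $|f_N|\le N^{-\kappa/8}$ on $|z-q_1|\le r_1$ for large $N$. So $R_{2^j}$ converges uniformly on that disc. Its limit is holomorphic in the interior, and it equals $\theta(\tau)$ almost everywhere on the real diameter, hence everywhere on it by continuity.

{\em Step 4: contradiction.} Let $y(\tau)$ solve \eqref{eq:two} at $p=q_1$. Since
\[
 (1-\tau)[1-y(\tau)]=H_\tau(q_0)+(q_1-q_0)\theta(\tau),
\]
$y$ extends holomorphically to $|\tau-q_1|<r_1$, where it still satisfies $\tau y^\Gamma+(1-\tau)y=1-q_1$. It is injective there. If two values of $\tau$ gave the same $y$, we would have $y^\Gamma=y=1-q_1$, which is impossible. Hence
\begin{equation}\label{eq:koebe}
 |y(q_1-r_1/2)-y(q_1)|\le9\,|y(q_1+r_1/2)-y(q_1)| .
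\end{equation}
As $\Gamma\to\infty$, $y(\tau)\to\min\{1,(1-q_1)/(1-\tau)\}$ for each $\tau\in(0,1)$. The right side of \eqref{eq:koebe} tends to zero and the left side has a positive limit. So \eqref{eq:koebe} fails for all $\Gamma$ above a threshold that depends only on $\kappa$, $q_0$ and $q_1$. For such $\Gamma$, the estimators supposed in Step 2 cannot exist. \qed

\subsection*{The variance bound (Proposition \ref{prop:bound})}

Let $\alpha$, $\eta$ and $e$ be independent standard normal variables, and put $Z=(\alpha+\eta)/\sqrt2$ and $U=\Phi(Z)$. For a polynomial $f$, consider the submodel $\beta=\epsilon f(\alpha)+e$, with $Y_{it}=\beta_iD_{it}$. All of these submodels pass through the same population at $\epsilon=0$. Let $\pi(Z)=E[f(\alpha)\mid Z]$. The linear map $f\mapsto\pi$ preserves degree, so every polynomial $\pi$ arises in this way.

The score of the complete data at $\epsilon=0$ is $ef(\alpha)$, and the score of the observed data is its conditional expectation \citep[Section 25.5]{vaart1998}. The observed data are functions of $Z$ and $e1(U\le q_0)$. Their Fisher information is therefore at most $E[\pi(Z)^21(U\le q_0)]$, while $d\theta/d\epsilon=E[\pi(Z)\mid q_0<U\le q_1]$.

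Polynomials are dense in $L^2$ of the normal distribution. Let $\pi(Z)$ approach $1(q_0<U\le q_1)$. Then the information tends to zero and the derivative tends to one, so the Cram\'er--Rao bounds are unbounded. By the convolution theorem \citep[Chapter 8]{vaart1998}, the limit distribution of a regular root-$N$ consistent estimator would have normal factors of arbitrarily large variance, which is impossible. \qed

\end{document}
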